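\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\def\pf{\noindent{\bf Proof. }}
\def\eop{\hfill$\square$\medskip}
\def\Gr{\mathrm{Gr}}
\begin{document}
\title{\bf Chains of stable perturbations for the Moore--Penrose inverse of closed operators on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ and $S$ be closed operators between separable complex Hilbert spaces, with closed ranges and the same dense domain. We decide when $S$ can be reached from $T$ by finitely many of the graph-bounded stable perturbations studied by Du and Xue. Nullity, rank and corank must agree. The only further condition is that the kernels have relative index zero if $T^\dag$ or $S^\dag$ is compact, and then three steps suffice. We also give two-sided bounds for the least length, measured in graph norms, of a path from $T$ to $S$ with uniformly bounded Moore--Penrose inverses. When such a path exists and $\ker T$ is finite dimensional or $T^\dag$ is compact, a min--max formula gives this length up to a logarithmic error.
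\end{abstract}

\section{Introduction}

A perturbation $\bar T=T+\delta T$ of an operator with generalized inverse $T^+$ is said to be stable when $R(\bar T)$ meets $\ker T^+$ only in $0$. The notion goes back to Chen, Wei and Xue \cite{CWX,CX}. Perturbation results for closed operators can be found in \cite{DX,HZY,KR}. Du and Xue \cite{DX} measured $\delta T$ by its norm $\|\delta T\|_T$ with respect to the graph inner product of $T$. Suppose that $T$ is closed with closed range, that $\bar T$ is a closed stable perturbation of $T$ on the same domain, and that $I+\delta TT^\dag$ is invertible. They showed that $\bar T^\dag$ is then bounded, and gave the estimate
$$\|\bar T^\dag-T^\dag\|\le\frac{1+\sqrt5}{2}\,\|\bar T^\dag\|\,\|\delta T\|_T\,(1+\|T^\dag\|^2)^{1/2}.$$

Since $\bar T$ is again closed with closed range, their theorem can be iterated. Which operators can be reached in this way? How many steps are needed? If the steps have to be small, what is their least total size?

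For bounded operators, Corach, Maestripieri and Mbekhta \cite{CMM} showed that nullity, rank and corank classify the connected components in the topology which makes the Moore--Penrose inverse continuous. Chiumiento and Massey \cite{CM} considered bounded operators whose differences lie in a symmetrically normed ideal of compact operators. They found that the relative index $[\ker S:\ker T]$ of the kernels labels the maximal sets of continuity. The same index labels the components of a restricted Grassmannian of a space with two inner products \cite{ACD}. A closed operator is bounded in its graph norm, and we put no compactness condition on $\delta T$, so one might expect the answer of \cite{CMM}. This expectation is wrong, because every operator along the way has to be closed. For instance, the operators $\mathrm{curl}$ and $\mathrm{curl}+ik\times$ on the torus cannot be joined when $k\in\mathbb R^3\setminus\mathbb Z^3$.

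Let $T,S$ be closed operators between separable complex Hilbert spaces, with closed ranges and the same domain, nullity, rank and corank. In Section 3 we prove that they can be joined exactly when $[\ker S:\ker T]=0$ or neither $T^\dag$ nor $S^\dag$ is compact. Three steps are then enough, and two may not be. In Section 4 we study the least length $d(T,S)=\inf\int\|\dot T_t\|_{T_t}\,dt$ of a path with uniformly bounded Moore--Penrose inverses, and prove
$$\max\{\rho,\ \eta-\rho\}\le d(T,S)\le 2\rho+\eta+250 .$$
Here $e^\rho$ is the equivalence constant of the two graph norms. The term $\eta$ vanishes when the index is zero, and otherwise it is determined by the essential norms of $T^\dag$ and $S^\dag$. If $T,S$ can be joined, and $\dim\ker T<\infty$ or $T^\dag$ is compact, we obtain
$$\Lambda\le d(T,S)\le\Lambda+4\log(1+\Lambda)+250,$$
where $\Lambda$ is the larger of $\rho$ and the logarithm of a min--max value of the forms $\frac12(\lambda\|Tx\|^2+\lambda^{-1}\|Sx\|^2)$. To our knowledge these length estimates are new even for matrices. Section 5 applies the results to least squares solutions and to the curl operator.

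\section{Preliminaries}

Throughout, $H\neq\{0\}$ and $K$ are separable complex Hilbert spaces, possibly of finite dimension, and $D$ is a dense subspace of $H$. For a closed operator $A$ with domain $D$ and values in a Hilbert space, $D_A$ is the Hilbert space $D$ with the norm $\|x\|_A=(\|x\|^2+\|Ax\|^2)^{1/2}$. The norm of $B(D_A,K)$ is also written $\|\cdot\|_A$. By the closed graph theorem, any two such operators $A,B$ have equivalent graph norms, so
$$\rho(A,B)=\sup_{0\ne x\in D}\Big|\log\frac{\|x\|_A}{\|x\|_B}\Big|<\infty .$$
This is half of Thompson's distance \cite{Th} between the graph inner products. Let $\Gr(D)$ be the set of subspaces of $D$ which are closed in $H$. Again by the closed graph theorem, $A$ is bounded on each $N\in\Gr(D)$.

Let $CR(D)$ be the set of closed operators from $H$ to $K$ with domain $D$ and closed range. Write $P_M$ for the orthogonal projection onto $M$. For $T\in CR(D)$, the Moore--Penrose inverse $T^\dag\in B(K,H)$ has kernel $R(T)^\perp$ and range $D\cap(\ker T)^\perp$, and
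$$TT^\dag=P_{R(T)},\qquad T^\dag T=I-P_{\ker T}\ \text{ on } D.$$
In particular $\|T^\dag y\|_T\le(1+\|T^\dag\|^2)^{1/2}\|y\|$. The nullity, rank and corank of $T$ are the dimensions of $\ker T$, $R(T)$ and $R(T)^\perp$. The essential norm $\|T^\dag\|_e$ is the distance from $T^\dag$ to the compact operators.

\begin{definition}\rm
Let $T\in CR(D)$, let $S$ be a closed operator from $H$ to $K$ with domain $D$, and put $\delta T=S-T$. We call $T\to S$ a \emph{stable step} if $I+\delta TT^\dag$ is invertible in $B(K)$ and $R(S)\cap\ker T^\dag=\{0\}$.
\end{definition}

These are the hypotheses of \cite[Theorem 3.1]{DX}. The condition $\delta T\in B(D_T,K)$ holds automatically.

\begin{definition}\rm
A \emph{path} is a family $(T_t)_{0\le t\le1}$ of closed operators from $H$ to $K$ with domain $D$ which is continuous in $B(D_{T_0},K)$. It is \emph{stable} if all $T_t\in CR(D)$ and $\sup_t\|T_t^\dag\|<\infty$. The \emph{length} of a piecewise $C^1$ path is $\int_0^1\|\dot T_t\|_{T_t}\,dt$. We denote by $d(T,S)$ the infimum of the lengths of the piecewise $C^1$ stable paths from $T$ to $S$, with $\inf\emptyset=\infty$.
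\end{definition}

The length is the limit of the total size $\sum_j\|T_{t_{j+1}}-T_{t_j}\|_{T_{t_j}}$ as the mesh of the partition tends to $0$. The function $d$ is symmetric and satisfies the triangle inequality.

The gap between closed subspaces is $\hat\delta(M,N)=\|P_M-P_N\|$. A bounded operator is upper semi-Fredholm if it has closed range and finite dimensional kernel. The following facts are standard; see for example \cite{Ka}.

\begin{proposition}\label{facts}
\begin{enumerate}
\item[$(1)$] $\hat\delta(M,N)=\max\{\|(I-P_N)P_M\|,\|(I-P_M)P_N\|\}$. This number is less than $1$ if and only if $P_N$ maps $M$ bijectively onto $N$. In that case $M$ and $N$ have equal dimensions and equal codimensions.
\item[$(2)$] Every unitary operator is $e^Z$ with $Z^*=-Z$ and $\|Z\|\le\pi$. Hence, if $M,N$ have equal dimensions and equal codimensions, then $e^ZM=N$ for such a $Z$.
\item[$(3)$] A bounded operator is upper semi-Fredholm if and only if it is bounded below on a closed subspace of finite codimension, if and only if it maps no orthonormal sequence to a null sequence. These operators form an open set. Their index, with values in $\mathbb Z\cup\{-\infty\}$, is locally constant, additive under composition and invariant under compact perturbations.
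\end{enumerate}
\end{proposition}

When $P_N|_M\colon M\to N$ is Fredholm, its index is the \emph{relative index} $[M:N]$ (see \cite{ASS}). The statement $[M:N]=0$ will always include the Fredholm property. It implies $\dim M=\dim N$, and it follows from $\hat\delta(M,N)<1$. Taking adjoints gives $[N:M]=-[M:N]$. For finite dimensional subspaces, $[M:N]=\dim M-\dim N$.

For $T,S\in CR(D)$ put $\theta=\min\{\|T^\dag\|_e,\|S^\dag\|_e\}$ and
$$\eta(T,S)=\begin{cases}0&\text{if }[\ker S:\ker T]=0,\\ \log(1+\theta^{-2})&\text{otherwise,}\end{cases}$$
where the second value is $\infty$ if $\theta=0$. We abbreviate $\rho(T,S)$ and $\eta(T,S)$ to $\rho$ and $\eta$.

\section{Chains of stable perturbations on Hilbert spaces}

We first identify the stable steps. They are the analogue of the acute perturbations of matrices in Wedin \cite{We}.

\begin{lemma}\label{step}
Let $T\in CR(D)$ and let $S$ be a closed operator from $H$ to $K$ with domain $D$. Then $T\to S$ is a stable step if and only if
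$$S\in CR(D),\qquad \hat\delta(\ker T,\ker S)<1,\qquad \hat\delta(R(T),R(S))<1 .$$
In particular, stable steps can be reversed.
\end{lemma}
\pf Put $D_0=D\cap(\ker T)^\perp$ and $W=I+\delta TT^\dag=ST^\dag+I-P_{R(T)}$. The operator $W$ is the identity on $R(T)^\perp$, and $T^\dag$ maps $R(T)$ bijectively onto $D_0$. So $W$ is invertible if and only if $P_{R(T)}S\colon D_0\to R(T)$ is bijective. The condition $R(S)\cap\ker T^\dag=\{0\}$ says that $P_{R(T)}$ is injective on $R(S)$. Hence $T\to S$ is a stable step if and only if both maps
$$S\colon D_0\to R(S),\qquad P_{R(T)}\colon R(S)\to R(T)$$
are bijective. In that case $R(S)=W(R(T))$ is closed. The first map is bijective if and only if $D=\ker S\dotplus D_0$, that is, if and only if $P_{\ker T}$ maps $\ker S$ bijectively onto $\ker T$. Now use Proposition \ref{facts}(1).\eop

For $T\in CR(D)$ let $\mathcal N_T=\{N\in\Gr(D):[N:\ker T]=0\}$.

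\begin{lemma}\label{trans}
Suppose that $\dim\ker T<\infty$ or that $T^\dag$ is compact. Let $N\in\mathcal N_T$ and $N'\in\Gr(D)$. Then $[N':N]=0$ if and only if $N'\in\mathcal N_T$.
\end{lemma}
\pf If $\dim\ker T<\infty$, both conditions mean $\dim N'=\dim\ker T$. If $T^\dag$ is compact, then so is
\begin{equation}\label{cpt}
(I-P_{\ker T})P_{N'}=T^\dag(TP_{N'}).
\end{equation}
Thus $P_N|_{N'}$ is a compact perturbation of $(P_N|_{\ker T})(P_{\ker T}|_{N'})$, and the first factor is Fredholm of index $0$.\eop

To construct chains we must move one kernel to the other without leaving $D$. We do this inside a spectral subspace of an auxiliary operator.

\begin{definition}\rm
Let $Q$ be a closed operator with domain $D$ and values in a Hilbert space. Two subspaces $N,N'\in\Gr(D)$ are \emph{$Q$-linked} if $\|Qx\|\le\|x\|$ for all $x\in N\cup N'$ and one of the following holds:
\begin{enumerate}
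\item[(a)] $[N':N]=0$;
\item[(b)] $\dim N=\dim N'$, and each of $D\cap N^\perp$ and $D\cap N'^\perp$ contains an infinite dimensional subspace on which $\|Qx\|\le\|x\|$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{link}
Let $N,N'$ be $Q$-linked and let $E$ be the spectral projection of $|Q|$ for $[0,8]$. Then $EN,EN'\in\Gr(D)$ and
$$\hat\delta(N,EN)\le\tfrac18,\qquad\hat\delta(N',EN')\le\tfrac18 .$$
Moreover, $e^Z(EN)=EN'$ for some skew-adjoint $Z=EZE$ with $\|Z\|\le\pi$.
\end{lemma}
\pf Put $M=EH\subset D$ and $\kappa=\sqrt{63}/8$. If $\|Qx\|\le\|x\|$, then
$$\|(I-E)x\|\le\tfrac18\|x\|,\qquad\|Ex\|\ge\kappa\|x\|.$$
So $J=E|_N\colon N\to M$ is bounded below by $\kappa$, and $EN$ is closed. The adjoint $J^*=P_N|_M$ is onto $N$, has kernel $M\ominus EN$, and is bounded below by $\kappa$ on $EN$. Thus a unit vector of $N$ is within $1/8$ of $EN$, and a unit vector of $EN$ is within $(1-\kappa^2)^{1/2}=1/8$ of $N$. The same applies to $J'=E|_{N'}$. This proves the gap estimates, and also $\dim EN=\dim EN'$.

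Let $c,c'$ be the codimensions of $EN,EN'$ in $M$. By Proposition \ref{facts}(2), applied in $M$, it remains to prove $c=c'$. By separability and symmetry we may assume $c<\infty$. Since $\|P_N(I-E)\|\le1/8$, every $x\in D$ with $\|Qx\|\le\|x\|$ and $Ex\in EN$ satisfies
\begin{equation}\label{below}
\|P_N(E+s(I-E))x\|\ge\Big(\kappa^2-\frac1{64}\Big)\|x\|=\frac{31}{32}\|x\|,\qquad0\le s\le1 .
\end{equation}
The requirement $Ex\in EN$ amounts to $c$ continuous linear conditions on $x$. In case (b), some such $x\ne0$ is orthogonal to $N$, which contradicts \eqref{below} for $s=1$. So (a) holds. By \eqref{below}, the operators
$$F_s=P_N(E+s(I-E))|_{N'}\colon N'\to N$$
are upper semi-Fredholm, and so they all have the same index. The index of $F_1$ is $[N':N]=0$, and that of $F_0=J^*J'$ is $c-c'$.\eop

\begin{lemma}\label{kernels}
Let $T,S\in CR(D)$ have the same nullity, let $\eta<\infty$, and let $\alpha>\rho+\eta/2$. Define $Q\colon D\to K\oplus K$ by $Qx=2^{-1/2}e^{-\alpha}(Tx,Sx)$. Then $Q$ is closed, $\ker T$ and $\ker S$ are $Q$-linked, and $\rho(T,Q),\rho(S,Q)\le\alpha+1$.
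\end{lemma}
\pf We have
$$\|Qx\|\le e^{\rho-\alpha}\|x\|_T,\qquad\tfrac12e^{-2\alpha}\|x\|_T^2\le\|x\|_Q^2\le2\|x\|_T^2,$$
and likewise with $S$ in place of $T$. So $Q$ is closed, the bounds on $\rho(T,Q)$ and $\rho(S,Q)$ hold, and $Q$ is a contraction on both kernels.

Suppose that (a) fails. Then $\theta>0$, and we can choose $0<\sigma<\theta$ with $1+\sigma^{-2}\le e^{2(\alpha-\rho)}$. The spectral subspace $X$ of $T^\dag(T^\dag)^*$ for $[\sigma^2,\infty)$ is infinite dimensional, because $\|T^\dag\|_e>\sigma$. Each $x\in X$ is $T^\dag(T^\dag)^*y$ with $\|y\|\le\sigma^{-2}\|x\|$. Hence $x\in D\cap(\ker T)^\perp$ and
$$\|Tx\|^2\le\|(T^\dag)^*y\|^2=(x,y)\le\sigma^{-2}\|x\|^2 .$$
Therefore $\|Qx\|\le\|x\|$ on $X$. The same argument applies to $S$, so (b) holds.\eop

\begin{theorem}\label{chain}
For $T,S\in CR(D)$ the following statements are equivalent:
\begin{enumerate}
\item[$(1)$] $S$ can be reached from $T$ by finitely many stable steps;
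\item[$(2)$] $S$ can be reached from $T$ by three stable steps;
\item[$(3)$] $T$ and $S$ have the same nullity, rank and corank, and if $T^\dag$ or $S^\dag$ is compact, then $[\ker S:\ker T]=0$.
\end{enumerate}
\end{theorem}
\pf $(2)\Rightarrow(1)$ is trivial.

$(1)\Rightarrow(3)$. By Lemma \ref{step}, a stable step preserves the three dimensions, and consecutive kernels have relative index $0$. If $T^\dag$ is compact, Lemma \ref{trans} shows inductively that all kernels in the chain belong to $\mathcal N_T$. If $S^\dag$ is compact, reverse the chain.

$(3)\Rightarrow(2)$. If $Z$ is skew-adjoint with $\|Z\|\le\pi$ and $L$ is a closed subspace, then
$$\|(I-P_L)e^{\pm Z/3}P_L\|\le\|e^{\pm Z/3}-\tfrac12I\|\le\sqrt3/2 .$$
Hence $\hat\delta(L,e^{Z/3}L)\le\sqrt3/2$.

Condition (3) gives $\eta<\infty$. Take $Q$ from Lemma \ref{kernels}, and $E,Z$ from Lemma \ref{link} for the pair $\ker T,\ker S$. Put
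$$N_0=\ker T,\quad N_1=e^{Z/3}EN_0,\quad N_2=e^{2Z/3}EN_0,\quad N_3=\ker S .$$
These subspaces belong to $\Gr(D)$, and consecutive gaps are at most $\sqrt3/2+1/8<1$. Choose a skew-adjoint $Y$ on $K$ with $\|Y\|\le\pi$ and $e^YR(T)=R(S)$. The subspaces $R_j=e^{jY/3}R(T)$ also have consecutive gaps less than $1$.

Set $T_0=T$ and $T_3=S$. For $j=1,2$ we have $H=N_j\dotplus N_{j-1}^\perp$. Let $\Pi_j$ be the bounded idempotent onto $N_j$ along $N_{j-1}^\perp$, and put
$$T_j=e^{Y/3}T_{j-1}(I-\Pi_j)\quad\text{on }D.$$
Since $T_{j-1}\Pi_j$ is bounded, $T_j$ is closed. The operator $I-\Pi_j$ maps $D$ onto $D\cap N_{j-1}^\perp$ with kernel $N_j$. So inductively $\ker T_j=N_j$ and $R(T_j)=R_j$. By Lemma \ref{step}, $T_0\to T_1\to T_2\to T_3$ are stable steps.\eop

\begin{rem}\label{three}\rm
The number three is optimal. On $\ell^2\oplus\ell^2$ let $T=0\oplus aI$ and $S=P\oplus aI$, where $a>0$ and $P$ is an orthogonal projection of rank one. Condition (3) holds. If $T\to A\to S$ were stable steps, then $P_{\ker A}$ would map both $\ker T$ and its proper subspace $\ker S$ bijectively onto $\ker A$, which is impossible. For subspaces this phenomenon is well known; see \cite{Br,LT}.
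\end{rem}

If $D=H$, a compact $T^\dag$ has finite rank, and the index condition follows from the equality of ranks. This agrees with \cite{CMM}. For unbounded operators the index is an independent invariant.

\begin{corollary}\label{classes}
Let $\mathcal C$ be the set of $S\in CR(D)$ with $S^\dag$ compact and with infinite nullity, rank and corank, and let $T\in\mathcal C$. Then $[\ker S:\ker T]$ is defined for all $S\in\mathcal C$ and takes every integer value. Two members of $\mathcal C$ are joined by stable steps if and only if their values agree.
\end{corollary}
\pf Let $S,S'\in\mathcal C$ have kernel projections $P,P'$. By \eqref{cpt}, $P'-P=(I-P)P'-P(I-P')$ is compact. So the projections between the kernels are Fredholm and compose modulo compact operators. This gives
$$[\ker S':\ker T]=[\ker S':\ker S]+[\ker S:\ker T],$$
and Theorem \ref{chain} proves the last assertion.

If $F\subset D\cap(\ker T)^\perp$ has dimension $n$, then $S=T-TP_F$ has kernel $\ker T\oplus F$ and closed range $\{y\in R(T):T^\dag y\perp F\}$, and $S^\dag=T^\dag P_{R(S)}$. This gives the value $n$. If $V$ is a partial isometry of rank $n$ from a subspace of $\ker T$ into $R(T)^\perp$, then $(T+V)^\dag=T^\dag+V^*$, and $T+V$ gives the value $-n$.\eop

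\section{The length of stable paths}

We now estimate $d(T,S)$. The first two lemmas lead to the lower bounds, and the next two to the upper bounds.

\begin{lemma}\label{cont}
Let $(T_t)$ be a stable path.
\begin{enumerate}
\item[$(1)$] $P_{\ker T_t}$, $P_{R(T_t)}$ and $T_t^\dag$ are norm continuous in $t$. Any two points of the path are joined by finitely many stable steps.
\item[$(2)$] If the path is piecewise $C^1$ and $s\le t$, then $\rho(T_s,T_t)\le\int_s^t\|\dot T_u\|_{T_u}\,du$.
\end{enumerate}
\end{lemma}
\pf (1) We argue as in \cite[Lemma 3.4]{DX}. For $A,B\in CR(D)$,
\begin{align*}
\|(I-P_{\ker B})P_{\ker A}\|&=\|B^\dag(B-A)P_{\ker A}\|\le\|B^\dag\|\,\|B-A\|_A,\\
\|(I-P_{R(B)})P_{R(A)}\|&\le\|(A-B)A^\dag\|\le(1+\|A^\dag\|^2)^{1/2}\|B-A\|_A .
\end{align*}
As $s\to t$ we have $\|T_s-T_t\|_{T_t}\to0$. Since $\|x\|_{T_s}\ge(1-\|T_s-T_t\|_{T_t})\|x\|_{T_t}$, also $\|T_s-T_t\|_{T_s}\to0$. So both projections are continuous. The continuity of $T_t^\dag$ follows from Wedin's identity \cite{We}, in the form
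$$B^\dag-A^\dag=-B^\dag(B-A)A^\dag+B^\dag(P_{R(B)}-P_{R(A)})-(P_{\ker B}-P_{\ker A})A^\dag ,$$
which is checked by expanding the right side. By Lemma \ref{step}, a fine partition gives stable steps.

(2) For $x\ne0$, the derivative of $\log\|x\|_{T_u}$ is $\mathrm{Re}\,(\dot T_ux,T_ux)/\|x\|_{T_u}^2$. Its modulus is at most $\|\dot T_u\|_{T_u}$.\eop

\begin{lemma}\label{escape}
Let $(T_t)$ be a stable path from $T$ to $S$, and suppose that $[\ker S:\ker T]=0$ fails. Then some $\ker T_t$ contains an orthonormal sequence $(x_n)$ such that $(Tx_n)$ is bounded and
$$\|T^\dag\|_e\,\liminf_n\|Tx_n\|\ge1 .$$
\end{lemma}
\pf Put $N_t=\ker T_t$ and $F_t=P_{N_0}|_{N_t}\colon N_t\to N_0$. Suppose that every $F_t$ is upper semi-Fredholm. For $s$ near $t$, $P_{N_s}$ maps $N_t$ bijectively onto $N_s$, and $F_sP_{N_s}|_{N_t}\to F_t$ as $s\to t$. So the index of $F_t$ is constant. Since $F_0=I$, we get $[N_1:N_0]=0$, a contradiction.

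Thus some $N_t$ contains an orthonormal sequence with $P_{N_0}x_n\to0$, and so $\|T^\dag Tx_n\|\to1$. As $T$ is bounded on $N_t$, the sequence $(Tx_n)$ is bounded and weakly null. Hence $\|(T^\dag-C)Tx_n\|\to1$ for every compact $C$, which gives the inequality.\eop

\begin{lemma}\label{moves}
Let $A\in CR(D)$.
\begin{enumerate}
\item[$(1)$] Let $p$ be the seminorm of a nonnegative Hermitian form on $D$ with $e^{-r}\|Ax\|\le p(x)\le e^r\|Ax\|$, where $r\ge0$. Then there is $B\in CR(D)$ with $R(B)=R(A)$, $\|Bx\|=p(x)$ and $d(A,B)\le r$.
\item[$(2)$] There is $\hat A\in CR(D)$ with $R(\hat A)=R(A)$, $\|\hat Ax\|=\|(I-P_{\ker A})x\|_A$ and $d(A,\hat A)\le1$.
\item[$(3)$] If $B\in CR(D)$ has the same corank as $A$ and $\|Bx\|=\|Ax\|$ on $D$, then $d(A,B)\le\pi$.
\end{enumerate}
\end{lemma}
\pf (1) The map $Ax\mapsto p(x)$ is an equivalent Hilbert norm on $R(A)$. So $p(x)=\|e^XAx\|$ for a self-adjoint $X$ on $R(A)$ with $\|X\|\le r$. The path $A_t=e^{tX}A$ is stable, and $\|\dot A_tx\|\le r\|A_tx\|$.

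(2) Let $A=V|A|$ be the polar decomposition and put $A_t=Vf_t(|A|)$, where $f_t(s)=(1-t)s+t(1+s^2)^{1/2}$. Then $\dot A_t$ is a contraction on $H$. Since $f_t(s)\ge s$, the kernel and range of $A_t$ are constant and $\|A_t^\dag\|\le\|A^\dag\|$. Take $\hat A=A_1$.

(3) The isometry $Ax\mapsto Bx$ extends to a unitary $e^Y$ on $K$ with $Y^*=-Y$ and $\|Y\|\le\pi$. Use the path $e^{tY}A$.\eop

In the next lemma we scale the operator down before moving its kernel. The total cost of $n$ moves is then logarithmic in $n$.

\begin{lemma}\label{build}
Let $T,S\in CR(D)$ have the same corank, and let $n\ge1$. Suppose that $N_0=\ker T,N_1,\dots,N_n=\ker S$ belong to $\Gr(D)$ and that $N_{j-1},N_j$ are $Q_j$-linked for $1\le j\le n$. Put $Q_0=T$ and $Q_{n+1}=S$. Then
$$d(T,S)\le\sum_{j=0}^n\rho(Q_j,Q_{j+1})+4\log n+241 .$$
\end{lemma}
\pf Put $\varepsilon=1/n$. Let $Q$ be closed with domain $D$ and let $N\in\Gr(D)$. We say that $A\in CR(D)$ has \emph{type} $(Q,N)$ if $R(A)=R(T)$ and
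$$\|Ax\|=\varepsilon\|(I-P_N)x\|_{\varepsilon Q},\qquad x\in D .$$
Note that
\begin{equation}\label{eps}
\|y\|_{\varepsilon Q}^2=(1-\varepsilon^2)\|y\|^2+\varepsilon^2\|y\|_Q^2,\qquad\varepsilon^2\|y\|_Q\le\varepsilon\|y\|_{\varepsilon Q}\le\|y\|_Q .
\end{equation}
All distances below refer to $d$.

\emph{Step 1: changing $Q$.} By \eqref{eps}, $\rho(\varepsilon Q,\varepsilon Q')\le\rho(Q,Q')$. So by Lemma \ref{moves}(1), every operator of type $(Q,N)$ is within $\rho(Q,Q')$ of one of type $(Q',N)$.

\emph{Step 2: one rotation.} Let $A$ have type $(Q,N)$ with $\|QP_N\|\le8$, and let $Z\in B(H)$ satisfy
\begin{equation}\label{Z}
Z^*=-Z,\qquad\|Z\|\le\pi,\qquad R(Z)\subset D,\qquad\|QZ\|\le8\pi .
\end{equation}
We claim that $A$ is within $25\pi\varepsilon$ of an operator of type $(Q,e^ZN)$.

Since $\|Ay\|\le\varepsilon(9\|y\|+\|Qy\|)$, we have $\|AZ\|\le17\pi\varepsilon$. The identity $e^{tZ}-I=Z\int_0^te^{sZ}ds$ shows that $e^{tZ}D=D$ for real $t$, and that $\|Q(e^{\pm Z}-I)\|\le8\pi$. Thus $A_t=Ae^{-tZ}$ is a $C^1$ stable path with constant range. Its derivative is $-AZe^{-tZ}$, so its length is at most $17\pi\varepsilon$. Its endpoint satisfies
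$$\|A_1x\|=\varepsilon\|e^{-Z}(I-P_{e^ZN})x\|_{\varepsilon Q}.$$
Because $e^{\pm Z}$ is unitary on $H$, we have $\|e^{\pm Z}y\|_{\varepsilon Q}\le(1+8\pi\varepsilon)\|y\|_{\varepsilon Q}$. Lemma \ref{moves}(1), applied to $A_1$ with $r=8\pi\varepsilon$, proves the claim.

\emph{Step 3: a linked pair.} Let $N,N'$ be $Q$-linked and let $E$ be as in Lemma \ref{link}. We show that each of the moves
$$N\to EN\to EN'\to N'$$
is effected by some $e^Z$ with $Z$ satisfying \eqref{Z}. For the middle move this follows from Lemma \ref{link} and $\|QE\|\le8$.

For the other two we use the direct rotation \cite{DK}. Let $P,P'$ be the projections onto the initial and final subspace, and let $U=(2P'-I)(2P-I)$. Then $U$ is unitary, and $U-I=2(P'-P)(2P-I)$ has norm at most $1/4$. The logarithmic series gives a skew-adjoint operator
$$Z=\tfrac12\log U=(U-I)G,\qquad\|G\|\le\tfrac23 .$$
Hence $\|Z\|\le1/6$, $R(Z)\subset D$ and $\|QZ\|\le2(1+8)\cdot\frac23=12<8\pi$. Conjugation by $2P-I$ inverts $U$, so $Z$ anticommutes with $2P-I$. Therefore $e^Z(2P-I)e^{-Z}=U(2P-I)=2P'-I$, as required.

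Applying Step 2 three times, we see that every operator of type $(Q,N)$ is within $75\pi\varepsilon$ of one of type $(Q,N')$.

\emph{Step 4: the whole path.} By Lemma \ref{moves}(2), Lemma \ref{moves}(1) and \eqref{eps}, $T$ is within $1+2\log n$ of an operator of type $(Q_0,N_0)$. Steps 1 and 3 lead through the types
$$(Q_0,N_0),\ (Q_1,N_0),\ (Q_1,N_1),\ \dots,\ (Q_n,N_n),\ (Q_{n+1},N_n)$$
at a cost of at most $\sum_j\rho(Q_j,Q_{j+1})+75\pi$. At a further cost of $2\log n$ we reach an operator $B$ with $R(B)=R(T)$ and $\|Bx\|=\|\hat Sx\|$. Finally, $d(B,\hat S)\le\pi$ and $d(\hat S,S)\le1$. Since $76\pi+2<241$, the lemma follows.\eop

\begin{theorem}\label{length}
Two operators $T,S\in CR(D)$ are joined by a stable path if and only if they satisfy the conditions of Theorem \ref{chain}. Whenever $T$ and $S$ have the same nullity, rank and corank,
$$\max\{\rho,\ \eta-\rho\}\le d(T,S)\le2\rho+\eta+250 .$$
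\end{theorem}
\pf For the upper bound we may assume $\eta<\infty$. Lemma \ref{kernels} and Lemma \ref{build} with $n=1$ give $d(T,S)\le2\alpha+243$ for every $\alpha>\rho+\eta/2$. This proves the upper bound. Together with Lemma \ref{cont}(1), it also proves the first assertion.

Now let $(T_t)$ be a piecewise $C^1$ stable path from $T$ to $S$ of length $\ell$. By Lemma \ref{cont}(2), $\ell\ge\rho$. It remains to prove $\ell\ge\eta-\rho$ when $[\ker S:\ker T]=0$ fails. By symmetry we may assume $\theta=\|T^\dag\|_e$. Take $t$ and $(x_n)$ from Lemma \ref{escape}. Then $\theta>0$ and $\liminf_n2\log\|x_n\|_T\ge\eta$. Since $\|x_n\|_{T_t}=1$,
$$\ell\ge\rho(T,T_t)+\rho(T_t,S)\ge\log\|x_n\|_T+\log\|x_n\|_S\ge2\log\|x_n\|_T-\rho .$$
Letting $n\to\infty$ completes the proof.\eop

Apart from the additive constant, the two bounds differ by a factor of at most $4$. In the two cases of Lemma \ref{trans} we can remove this factor. Put
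$$\mu=\sup_{\lambda>0}\ \inf_{N\in\mathcal N_T}\ \sup_{x\in N,\ \|x\|\le1}\frac{\lambda\|Tx\|^2+\lambda^{-1}\|Sx\|^2}{2},\qquad\Lambda=\max\{\rho,\ \log\mu\},$$
with $\log0=-\infty$. For matrices of nullity $k\ge1$, the inner inf--sup is the $k$-th smallest eigenvalue of $\frac12(\lambda T^*T+\lambda^{-1}S^*S)$.

\begin{theorem}\label{exact}
Let $T,S\in CR(D)$ satisfy the conditions of Theorem \ref{chain}. Suppose that $\dim\ker T<\infty$ or that $T^\dag$ is compact. Then $\Lambda<\infty$ and
$$\Lambda\le d(T,S)\le\Lambda+4\log(1+\Lambda)+250 .$$
\end{theorem}
\pf By Theorem \ref{length}, $\rho\le d(T,S)<\infty$. Let $(T_t)$ be a piecewise $C^1$ stable path from $T$ to $S$ of length $\ell$. By Lemma \ref{cont}(1) and Theorem \ref{chain}, every $\ker T_t$ belongs to $\mathcal N_T$. Given $u\in[0,\ell]$, choose $t$ so that the path has length $u$ on $[0,t]$. By Lemma \ref{cont}(2),
$$\|Tx\|\le e^u\|x\|,\qquad\|Sx\|\le e^{\ell-u}\|x\|,\qquad x\in\ker T_t .$$
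So for $\lambda=e^{\ell-2u}$ the inner inf--sup in $\mu$ is at most $e^\ell$. This covers $e^{-\ell}\le\lambda\le e^\ell$. The same bound follows for $\lambda>e^\ell$ by taking $N=\ker T$, and for $\lambda<e^{-\ell}$ by taking $N=\ker S$. Thus $\mu\le e^\ell$, and $\Lambda\le d(T,S)$.

For the upper bound, let $n$ be the integer with $\Lambda<n\le\Lambda+1$. For $0\le j\le n$ put
$$q_j(x)=\tfrac12\big(e^{-2j}\|Tx\|^2+e^{2j-2n}\|Sx\|^2\big).$$
Since $\mu<e^n$, the choice $\lambda=e^{n-2j}$ gives $N_j\in\mathcal N_T$ with $q_j(x)\le\|x\|^2$ on $N_j$. Since $\rho<n$, we may take $N_0=\ker T$ and $N_n=\ker S$. For $1\le j\le n$ define the closed operators
$$Q_jx=2^{-1/2}e^{-1}\big(e^{-j}Tx,\ e^{j-n}Sx\big),\qquad x\in D .$$
Then $\|Q_jx\|^2=e^{-2}q_j(x)\le\min\{q_{j-1}(x),q_j(x)\}$, and $[N_j:N_{j-1}]=0$ by Lemma \ref{trans}. So $N_{j-1},N_j$ are $Q_j$-linked. For $1\le j<n$ we have $\rho(Q_j,Q_{j+1})\le1$. Using $\rho<n$ again,
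$$\tfrac12e^{-4}\|x\|_T^2\le\|x\|_{Q_1}^2\le2\|x\|_T^2,\qquad\tfrac12e^{-2}\|x\|_S^2\le\|x\|_{Q_n}^2\le2\|x\|_S^2 .$$
Hence $\rho(T,Q_1),\rho(Q_n,S)\le3$. Lemma \ref{build} gives
$$d(T,S)\le(n-1)+6+4\log n+241\le\Lambda+4\log(1+\Lambda)+247,$$
which proves the theorem.\eop

\begin{rem}\rm
For $\eta=0$, both coefficients of $\rho$ in Theorem \ref{length} are optimal. Let $a\to\infty$. For the scalars $T=1$, $S=a$ we have $\mu=0$, so $d/\rho\to1$ by Theorem \ref{exact}. For $T=\mathrm{diag}(a,0)$, $S=\mathrm{diag}(0,a)$ we have $\rho=\frac12\log(1+a^2)$ and $\mu=a^2/2$, so $d/\rho\to2$.

For the pair in Remark \ref{three}, $\rho\le\frac12\log2$ and $\theta=1/a$. Hence $d(T,S)=2\log a+O(1)$, although $\|S-T\|=1$. So the index affects the length even when it does not obstruct the path.
\end{rem}

\section{Continuation of least squares solutions of $Tx=b$}

A least squares solution of $Tx=b$ is a vector $x\in D$ which minimizes $\|Tx-b\|$. For $T\in CR(D)$, the one of least norm is $T^\dag b$. Our classification decides when such solutions can be continued from one equation to another.

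\begin{theorem}\label{lsq}
Let $T,S\in CR(D)$.
\begin{enumerate}
\item[$(1)$] If the conditions of Theorem \ref{chain} hold, there is a path $(T_t)$ in $CR(D)$ from $T$ to $S$ such that $T_t^\dag b$ is continuous in $(t,b)$.
\item[$(2)$] If they fail, then for every path $(T_t)$ from $T$ to $S$ there is $b\in K$ such that the equations $T_tx=b$, $0\le t\le1$, have no family of least squares solutions bounded in $H$.
\end{enumerate}
\end{theorem}
\pf (1) follows from Theorem \ref{length} and Lemma \ref{cont}(1).

(2) Suppose that every $b$ admits a bounded family. A vector of $\overline{R(T_t)}\setminus R(T_t)$ admits no least squares solution, so all the ranges are closed. By minimality, $\sup_t\|T_t^\dag b\|<\infty$ for every $b$. By the uniform boundedness principle the path is stable, which contradicts Theorem \ref{length}.\eop

The second case occurs for differential operators. Let $H=K=L^2(\mathbb R^3/2\pi\mathbb Z^3;\mathbb C^3)$ and $D=\{u\in H:\mathrm{curl}\,u\in H\}$. For $k\in\mathbb R^3$ put
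$$C_ku=\mathrm{curl}\,u+ik\times u,\qquad u\in D .$$

\begin{corollary}
Every $C_k$ belongs to $CR(D)$ and has infinite nullity, rank and corank. It is joined to $C_0$ by stable steps, or by a stable path, if and only if $k\in\mathbb Z^3$.
\end{corollary}
\pf The operator $C_k$ is a bounded perturbation of the closed operator $C_0$. On the Fourier mode $\nu\in\mathbb Z^3$ it acts as the Hermitian matrix $v\mapsto i(\nu+k)\times v$, with eigenvalues $0$ and $\pm|\nu+k|$. So $C_k$ belongs to the set $\mathcal C$ of Corollary \ref{classes}. The Fredholm operator $P_{\ker C_0}\colon\ker C_k\to\ker C_0$ is a direct sum of finite dimensional blocks, one for each mode. Its index is the sum of the indices of the blocks. On the mode $\nu$, the kernel of $C_k$ has dimension $3$ if $\nu+k=0$ and dimension $1$ otherwise. Hence $[\ker C_k:\ker C_0]$ is $0$ for $k\in\mathbb Z^3$ and $-2$ for $k\notin\mathbb Z^3$. Apply Theorems \ref{chain} and \ref{length}.\eop

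\begin{rem}\rm
Regarded as bounded operators on the Hilbert space $D_{C_0}$, the operators $C_0$ and $C_k$ can always be joined by a norm continuous family with uniformly bounded Moore--Penrose inverses \cite{CMM}. For $k\notin\mathbb Z^3$, Theorem \ref{lsq}(2) shows that every such family contains an operator which is not closed in $H$.
\end{rem}

\section{Conclusion}

For closed operators with closed range and a fixed domain in a separable complex Hilbert space, we have determined the equivalence relation generated by the stable perturbations of \cite{DX}. Besides nullity, rank and corank, it records whether the Moore--Penrose inverse is compact and, if it is, the relative index of the kernel. Equivalent operators are at most three steps apart. The least length of a stable path between them is found up to a factor $4$ and an additive constant. It is found up to a logarithmic error when the nullity is finite or the inverse is compact. We have not optimized the constant $250$, and we do not know whether the logarithmic term in Theorem \ref{exact} is necessary.

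\end{document}
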